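# The Limits of Hidden Convexity: Standard Deep ReLU Networks are NP-Hard to Train on 1-D Data, Even at Unlimited Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that training a standard, fully connected ReLU network with weight decay to global optimality is NP-hard at every depth $L\ge3$, even when the data is 1-D and the width is unlimited. In the same setting, two-layer networks and deep narrow parallel networks are known to be equivalent to Lasso problems of polynomial size. One reduction covers all depths: it is NP-hard to distinguish data that a small three-layer network fits within a given weight budget from data that no network of any depth or width fits within that budget. We also show, with no complexity assumption, that no Lasso dictionary is equivalent to the standard architecture. On the positive side, an explicit Lasso problem solves standard training within a factor $\sqrt2$, uniformly in the depth.

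## 1 Introduction

Wide neural networks with weight decay often turn out to be convex models. For two-layer ReLU networks on 1-D data, the regularizer is essentially the total variation of the derivative [12]. In any fixed dimension, training a sufficiently wide two-layer network is a convex program of polynomial size [11].

Zeger, Wang, Mishkin, Ergen, Candès and Pilanci [16] carried this theory to deep networks on 1-D data. They gave explicit Lasso dictionaries for *parallel* architectures, which are sums of narrow subnetworks that are regularized separately. An extension to higher dimensions appears in [15]. The authors of [16] name the *standard*, fully connected architecture as their "ultimate goal" and leave it open. This paper shows that standard ReLU networks have no exact Lasso reformulation, and that they have no tractable exact reformulation of any kind unless P = NP.

Several earlier results bear on standard networks.

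- Wang, Ergen and Pilanci [13] found duality gaps for deep linear networks with vector outputs. They proved strong duality for three-layer ReLU networks on rank-one data, but without biases.
- Ongie and Parhi [10] showed that the unit ball of the deep representation cost is non-convex when the input and output dimensions are at least two.
- Nakhleh and Nowak [8] showed that in one dimension, depth enlarges the path-norm ball by at most a constant factor.

These results leave open whether the scalar 1-D problem is tractable.

The NP-hardness results for ReLU training that we know of rely on one of two features. Some limit or count the neurons, in dimension two [1, 4] or one [7]. Others keep weight decay and large width but let the dimension grow [14]. Neither feature is present here: there is one input and one output, neurons are free, and every data set can be interpolated.

For inputs $\mathbf X=(x_1,\dots,x_N)$, targets $y\in\mathbb R^N$ and $\beta>0$, the *training problem* is

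$$\inf_\theta\ \frac12\|f_\theta(\mathbf X)-y\|_2^2+\frac\beta p\sum_{l=1}^L\|\mathbf W^{(l)}\|_F^p. \tag{1.1}$$

Ordinary weight decay is $p=2$, and the regularizer of [16] is $p=L$. The *Lasso problem* with dictionary matrix $\mathbf A$ is

$$\min_{\mathbf z,\xi}\ \frac12\|\mathbf A\mathbf z+\xi\mathbf 1-y\|_2^2+\beta\|\mathbf z\|_1. \tag{1.2}$$

Section 2 defines the architecture, Section 3 states the main results, and Section 4 constructs the hard data sets. Proofs are in the appendices.

### 1.1 Contributions

- Training standard ReLU networks of unlimited width on 1-D data is NP-hard at every depth $L\ge3$. This holds for both regularizers above, with or without a penalty on the biases (Theorem 3.1, Corollary 3.2).
- On a fixed set of 18 inputs, no Lasso problem is equivalent to the training problem, whatever the size of its dictionary (Corollary 3.3).
- The capped ramp Lasso of [16] yields a standard network whose objective is within a factor $\sqrt2$ of optimal, at every depth (Theorem 3.4).

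### 1.2 Notation

The inputs are ordered as $x_1<\dots<x_N$. We identify $v\in\mathbb R^N$ with a function $v(x)$ on the data points, extended between them by linear interpolation. The indicator vector of a data point $x$ is $\mathbf 1_x$. The ReLU is $\sigma(t)=\max\{t,0\}$. Scalar functions act on vectors coordinatewise, and $v_\pm=\sigma(\pm v)$. We write $[n]=\{1,\dots,n\}$.

The vector $Dv$ records the changes of slope of $v$, with slope zero outside $[x_1,x_N]$:

$$Dv(x)=\sum_{x'\text{ adjacent to }x}\frac{v(x')-v(x)}{|x'-x|}.$$

The matrix $D$ is symmetric, its kernel is the constants, and the entries of $Dv$ sum to zero. A norm without a subscript always denotes the seminorm

$$\|v\|=\tfrac12\|Dv\|_1=\|(Dv)_+\|_1=\|(Dv)_-\|_1 .$$

Every slope of $v$ and every entry of $Dv$ has magnitude at most $\|v\|$.

## 2 Neural net architectures

A *standard network* of depth $L$ and widths $m_1,\dots,m_{L-1}$ is defined by

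$$\mathbf X^{(1)}=x,\qquad \mathbf X^{(l+1)}=\sigma\big(\mathbf X^{(l)}\mathbf W^{(l)}+\mathbf b^{(l)}\big),\qquad f_\theta(x)=\mathbf X^{(L)}\mathbf W^{(L)}+\xi,$$

where $\mathbf W^{(l)}\in\mathbb R^{m_{l-1}\times m_l}$ and $m_0=m_L=1$. Its *output* is the vector $f_\theta(\mathbf X)$. Unless stated otherwise, infima range over all finite widths.

The *cost* of a network and the *representation cost* of a vector are

$$\Pi(\theta)=\prod_{l=1}^L\|\mathbf W^{(l)}\|_F,\qquad \mathcal C_L(v)=\inf\{\Pi(\theta):f_\theta(\mathbf X)=v\}.$$

Rescaling the layers by positive factors with product one, and adjusting the biases, preserves the function. By the AM–GM inequality, as in [9], problem (1.1) therefore has the same value as

$$\inf_v\ \frac12\|v-y\|_2^2+\frac{\beta L}p\,\mathcal C_L(v)^{p/L}. \tag{2.1}$$

Appending one neuron with a large bias and outgoing weight one preserves the output, after adjusting $\xi$, and preserves the cost. Hence $\mathcal C_{L+1}\le\mathcal C_L$.

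## 3 Main results

Proofs for this section are in Appendix C.

### 3.1 Exact training of standard networks

An instance of Partition is a list of positive integers $\nu_1,\dots,\nu_n$. It is *solvable* if $\sum_k\tau_k\nu_k=0$ for some $\tau\in\{\pm1\}^n$. Deciding this is NP-complete [5].

**Theorem 3.1 (one reduction for all depths and widths).** *From an instance of Partition one can compute in polynomial time a rational 1-D data set $(\mathbf X,y)$ of size $N=7n+11$, and a rational $\zeta\in(0,1)$, such that:*

1. *If the instance is solvable, a three-layer network with widths at most $N$ and cost at most $1$ has output $y$.*
2. *Otherwise, every network of any depth and any widths with $\|f_\theta(\mathbf X)-y\|_\infty\le\zeta$ has cost at least $1+\zeta$.*

In particular, minimum-norm interpolation is NP-hard at each depth $L\ge3$. So is computing the infinite-depth limit $\inf_L\mathcal C_L(y)$.

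**Corollary 3.2 (training is NP-hard).** *Fix integers $L\ge3$ and $p\ge1$. Given rational 1-D data, $\beta$ and a threshold, it is NP-hard to decide whether the value of (1.1) is at most the threshold. This holds for unlimited widths and for any prescribed widths that are all at least $N$. It also holds if the biases are penalized in the same way as the weights.*

Partition is weakly NP-hard, and the gap $\zeta$ is exponentially small. Unless P = NP, the corollary excludes algorithms whose running time is polynomial in the input length and in the number of correct digits. This is the guarantee that a Lasso reformulation of polynomial size provides. The corollary does not exclude an approximation scheme.

The next result needs no complexity assumption.

**Corollary 3.3 (no dictionary is exact).** *There is a set of 18 inputs such that, for every $L\ge3$ and $\beta>0$, the value of (1.1) with $p=L$ is not a convex function of $y$.*

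The value of (1.2) is convex in $y$ for every dictionary, finite or infinite. So no dictionary that is independent of $y$ reproduces the training problem. The value of the dual problem used in [16] is also convex in $y$, so standard networks have a duality gap on scalar 1-D data.

### 3.2 A Lasso approximation for every depth

The *capped ramp dictionary* consists of the vectors $\min\{\sigma(x-x_i),\,x_j-x_i\}$ for $i<j$. Up to signs and constants, it is the dictionary found in [16] for deep narrow ReLU networks.

**Theorem 3.4.** *For every $L\ge3$ and $v\in\mathbb R^N$,*

$$\|v\|\le\mathcal C_L(v)\le\sqrt2\,\|v\|.$$

*Let $V$ be the value of (1.2) with the capped ramp dictionary, and let $p=L$. Then the value of (1.1) is at least $V$. Any Lasso solution can be converted explicitly into a standard network with objective at most $\sqrt2\,V$.*

The lower bound is a discrete counterpart of the depth saturation in [8]. For ordinary weight decay, the theorem gives an interpolant whose sum of squared weights is within a factor $2^{1/L}$ of the minimum.

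## 4 Data sets that encode Partition

Proofs for this section are in Appendix B.

### 4.1 The inputs

Let $S=\sum_k\nu_k$, and let $K$ be a sufficiently large absolute integer. Constants in $O(\cdot)$ are absolute and independent of $K$. Set

$$\varepsilon=\frac1{KS^3},\quad q=1-\varepsilon,\quad R=\varepsilon^{-6},\quad \Omega=\varepsilon R^{-2n-2},\quad \gamma=\varepsilon^5\Omega,\quad h=\gamma\Omega .$$

Let $\rho_k=\varepsilon R^{-k}$ for $k\in[n]$, and let $\rho_{n+1}=R^{-n-1}$. Put $M_0=0$, and for $k\in[n+1]$ put

$$M_k=\Omega R^{2k},\qquad \omega_k=\rho_k^2M_k,\qquad \ell_k=\frac h{\rho_kM_k}.$$

Thus $M_{n+1}=\varepsilon$, $\omega_{n+1}=\Omega$, and $\omega_k=\varepsilon^2\Omega$ for $k\le n$. By bisection, find a positive rational $\rho_0$ with

$$1+\gamma\le q\rho_0^2+\sum_{k=1}^{n+1}\omega_k\le1+2\gamma. \tag{4.1}$$

Then $1<\rho_0<1+\varepsilon$. Set $\ell_0=h/(q\rho_0)$.

The *knots* are $t_0=0$ and $t_k=t_{k-1}+2\ell_k$ for $k\in[n]$. Let $T$ be the set of knots. We place $2n+2$ disjoint intervals, called *tents*, as follows.

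| Tent | Center | Half-width | Height |
|---|---|---|---|
| first | $z=-\ell_0$ | $\varepsilon^3\ell_0$ | $\rho_0$ |
| two for each $k\in[n]$ | $t_{k-1}+\ell_k(1\pm\varepsilon^2\nu_k)$ | $\varepsilon^3\ell_k$ | $\rho_k$ |
| last | $t_n+\ell_{n+1}$ | $\varepsilon^3\ell_{n+1}$ | $\rho_{n+1}$ |

The *cluster* consists of the knots and the centers and endpoints of the tents. It lies in $[-\gamma,\gamma]$. Define the concave function

$$G(x)=q-q\,\sigma(-x)-\sum_{k=1}^{n+1}(M_k-M_{k-1})\,\sigma(x-t_{k-1}). \tag{4.2}$$

Its zeros are $b=-1$ and a rational number $c>2$. Let $a=-3$ and $d=c+1$. The inputs are the cluster together with $a,b,c,d$. There are $7n+11$ of them, and all have polynomial bit length.

### 4.2 The targets and the certificate

The targets will be small perturbations of the W-shaped vector

$$f=\tfrac12|G|=\tfrac12\sigma(G)+\tfrac12\sigma(-G).$$

Let $\psi\in\mathbb R^N$ equal $1$ at $b$ and $c$, equal the tent's height at each tent center, and vanish at all other inputs. Define the linear functional

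$$\Lambda(v)=\langle\psi,Dv\rangle=\langle D\psi,v\rangle .$$

The next two results say that $\Lambda$ is a lower bound on the cost near $f$ exactly when the Partition instance is unsolvable.

**Proposition 4.1.** *One can compute in polynomial time a vector $\bar g$ with $\|\bar g\|\le2$ and the following property. If the instance is solvable and $0<\eta<1$, then $f+\eta\bar g$ is the output of a three-layer network with widths at most $n+5$ and cost at most $\Lambda(f+\eta\bar g)-\eta\gamma/4$.*

**Proposition 4.2.** *One can compute in polynomial time a rational $\delta_*\in(0,1/4)$ with the following property. If the instance is unsolvable, then every network of any depth and widths whose output $v$ satisfies $\|v-f\|\le\delta_*$ has cost at least $\Lambda(v)$.*

The mechanism is as follows. A nearly optimal network for $f$ must compute $G$ in some layer and then fold it into $|G|$. Because the network is fully connected, an extra neuron in the folding layer can reuse the features that make up $G$.

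Such a neuron beats the bound $\Lambda$ only if its preactivation crosses zero in the first tent, in one tent of each pair, and in the last tent. The choice in the $k$th pair multiplies its amplitude by about $\exp(\mp2\varepsilon^2\nu_k)$. The neuron must also end with the amplitude it started with, so its choices must solve Partition.

## 5 Conclusion

Exact convex reformulations of ReLU networks on 1-D data extend to deep narrow parallel architectures, but not to standard ones. With two fully connected hidden layers, weight decay already encodes an NP-hard problem, and no amount of additional width or depth removes it. The Lasso remains accurate within a factor $\sqrt2$. Whether there is an approximation scheme, and whether the problem is strongly NP-hard, remain open.

## Appendix A. Definitions and preliminaries

The first lemma is a discrete form of Kato's inequality [6].

**Lemma A.1.** *Let $g\in\mathbb R^N$ and let $x$ be a data point. If $g(x)\le0$, then $D\sigma(g)(x)\ge0$. If $g(x)\ge0$, then*

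$$D\sigma(g)(x)-Dg(x)=\sum_{x'\text{ adjacent to }x}\frac{\sigma(-g(x'))}{|x'-x|}\ge0. \tag{A.1}$$

*Hence $(D\sigma(g))_-\le(Dg)_-$ coordinatewise, and the differences sum to $\|g\|-\|\sigma(g)\|\ge0$.*

*Proof.* In the first case $\sigma(g)$ attains its minimum at $x$. In the second, apply $D$ to $\sigma(g)-g=\sigma(-g)$, which vanishes at $x$. ∎

We describe layers by probability distributions on neurons, in the manner of [2].

**Definition A.2.** A *layer* is a random vector $\phi\in\mathbb R^N$ on a finite probability space, with $\|\phi\|\le1$ always. Its *reach* is

$$\mathcal E(\phi)=\{\mathbb E[u\phi]+\xi\mathbf 1:\ \mathbb Eu^2\le1,\ \xi\in\mathbb R\},$$

where $u$ ranges over real random variables. A layer *follows* $\phi$ if it equals $\sigma(g)$ for a random $g\in\mathcal E(\phi)$.

A reach is convex and symmetric, and it lies in $\{v:\|v\|\le1\}$. By Lemma A.1, $\sigma(g)$ is indeed a layer. If a linear functional $\Gamma$ vanishes on constants, then by Cauchy–Schwarz

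$$\Gamma(v)^2\le\mathbb E\,\Gamma(\phi)^2\qquad\text{for all }v\in\mathcal E(\phi). \tag{A.2}$$

**Lemma A.3.** *If a network has cost at most $1$, there are layers $\phi_0=\mathbf X,\phi_1,\dots,\phi_{L-1}$, each following the previous one, such that its output lies in $\mathcal E(\phi_{L-1})$. Consequently $\|f_\theta(\mathbf X)\|\le\Pi(\theta)$ for every network.*

*Proof.* If the cost is zero, the output is constant. Otherwise rescale so that $\|\mathbf W^{(l)}\|_F=1$ for $l<L$ and $\|\mathbf W^{(L)}\|_F\le1$. We show by induction that $\mathcal E(\phi_l)$ contains every affine combination of the outputs of hidden layer $l$ whose weight vector $w$ has $\|w\|_2\le1$. For $l=0$, the input, this is clear.

Let $r_j$ be the norm of the incoming weights of neuron $j$, so that $\sum_jr_j^2=1$. Neurons with $r_j=0$ are constant and can be ignored. The others have preactivation $r_jg_j$ with $g_j\in\mathcal E(\phi_{l-1})$. Let $\phi_l=\sigma(g_j)$ with probability $r_j^2$. Then $\sum_jw_j\sigma(r_jg_j)=\mathbb E[u\phi_l]$ with $u_j=w_j/r_j$, and $\mathbb Eu^2\le\|w\|_2^2$.

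The last claim follows by scaling. ∎

The next lemma shows that all vectors of nearly unit norm in a reach have nearly the same $|Dg|$.

**Lemma A.4.** *Let $\phi$ be a layer and $\mu=\mathbb E|D\phi|$. Let $g=\mathbb E[u\phi]+\xi\mathbf 1$ with $\mathbb Eu^2\le1$, and put $t=1-\|g\|$ and $e=\operatorname{sign}(u)\in\{\pm1\}$. Then*

$$\|g-\mathbb E[e\phi]\|\le\sqrt{2t},\qquad \big\||Dg|-\mu\big\|_1\le5\sqrt t,\qquad |Dg|\le\sqrt\mu .$$

*Proof.* Since $\mathbb E|u|\ge\|g\|$, we have $\mathbb E(|u|-1)^2\le2t$. This gives the first bound.

The vector $\mathbb E[|u||D\phi|]$ dominates $|Dg|$ and has $\ell_1$ norm at most $2$. It is therefore within $2t$ of $|Dg|$ in $\ell_1$. It is also within $2\sqrt{2t}$ of $\mu$, which gives the second bound.

The third bound follows from Cauchy–Schwarz and $|D\phi|\le1$. ∎

## Appendix B. Proofs of results in Section 4

Let $P=\{b,c\}$ and $Q=\{a,d\}\cup T$. The vector $DG$ is supported on $Q$, with

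$$DG(a)=q,\quad DG(d)=\varepsilon,\quad DG(t_0)=-(q+M_1),\quad DG(t_k)=-(M_{k+1}-M_k)\ \ (k\in[n]).$$

The vector $Df$ is supported on $P\cup Q$, with

$$Df(b)=q,\qquad Df(c)=\varepsilon,\qquad Df=-\tfrac12|DG|\ \text{ on }Q .$$

So $\|G\|=\|f\|=\Lambda(f)=1$. Also $f(a)=q$, $f(b)=f(c)=0$, and $\varepsilon/2\le f\le q/2$ at all other inputs. The vector $\psi$ vanishes on $Q$.

### B.1 Neurons with breakpoints at the knots

Suppose that, on an interior data point $x$ and its two neighbors, $g$ agrees with an affine function with slope $s\ne0$ and zero $x_0$. Direct computation gives

$$D\sigma(g)(x)=|s|\,\mathbf 1_x(x_0), \tag{B.1}$$

where $\mathbf 1_x$ is read as a hat function that vanishes beyond the neighbors of $x$.

Define the *segments* $I_0=(a,t_0)$, $I_k=(t_{k-1},t_k)$ for $k\in[n]$, and $I_{n+1}=(t_n,d)$. If $Dg$ is supported on $Q$, then $g$ has a constant slope $s_k$ on $I_k$. Summing (B.1) gives

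$$\Lambda(\sigma(g))=\sum_k\psi(z_k)\,|s_k|, \tag{B.2}$$

where the sum is over the segments in which $g$ changes sign, and $z_k$ is the zero in $I_k$.

**Definition B.1.** A vector $g$ is *admissible* if $Dg=\mathbb E[u(\mathbf 1_\alpha-\mathbf 1_{\alpha'})]$, where $\mathbb Eu^2\le1$ and the random data points $\alpha,\alpha'$ have laws $(DG)_+$ and $(DG)_-$. The joint law of $(u,\alpha,\alpha')$ is arbitrary.

**Lemma B.2.** *Suppose an admissible $g$ has a zero in the first tent and satisfies $\Lambda(\sigma(g))>1-\gamma$. Then the Partition instance is solvable.*

*Proof.* By (B.2) we may replace $g$ by $-g$, so assume $s_0\ge0$. Then $g(t_0)\ge0$. Let $Z$ be the set of $k\in[n+1]$ for which $g$ changes sign in $I_k$ at a point of a tent.

The only other term with $k\ge1$ that can be nonzero in (B.2) comes from a zero $z_{n+1}$ beyond the last tent. There $\psi(z_{n+1})\le z_{n+1}-t_n$, so this term is at most $|g(t_n)|$. Since $g$ has slopes of magnitude at most $1$ and a zero in $[-\gamma,\gamma]$, we have $|g(t_n)|\le2\gamma$. Therefore

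$$1-3\gamma\le\rho_0s_0+\sum_{k\in Z}\rho_k|s_k|. \tag{B.3}$$

Let $u^*$ be the decreasing rearrangement of $|u|$ on $[0,1]$, and let $U(t)=\int_0^tu^*$. Then $s_0=Dg(a)\le U(q)$. For $k\in Z$ we claim that

$$s_0+|s_k|\le\sum_{i<k}|Dg(t_i)|\le U(q+M_k).$$

The second inequality holds because $\Pr[\alpha'\le t_{k-1}]=q+M_k$. The first is clear if $s_k<0$. If $s_k>0$, then $g(t_{k-1})<0\le g(t_0)$, so some intermediate slope is negative, and the inequality follows again.

Put $B_k=U(q+M_k)-U(q)$. We have shown that the following slacks are nonnegative:

$$\Delta=U(q)-s_0,\qquad \Delta_k=B_k+\Delta-|s_k|\quad(k\in Z).$$

The functions $M_k^{-1/2}\mathbf 1_{(q,\,q+M_k]}$ have Gram matrix $(R^{-|j-k|})_{j,k}$, whose operator norm is at most $\lambda=1+3/R$. Since $\int(u^*)^2\le1$,

$$\frac{U(q)^2}q+\sum_{k\in Z}\frac{B_k^2}{\lambda M_k}\le1. \tag{B.4}$$

Subtract (B.4) from twice (B.3) and complete the squares. We have $\rho_0-\sum_{k\ge1}\rho_k\ge\frac12$, and (4.1) gives $q\rho_0^2+\lambda\sum_k\omega_k\le1+3\gamma$. The result is

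$$\frac{(U(q)-q\rho_0)^2}q+\Delta+\sum_{k\in[n+1]\setminus Z}\lambda\omega_k+\sum_{k\in Z}\left[\frac{(B_k-\lambda\rho_kM_k)^2}{\lambda M_k}+2\rho_k\Delta_k\right]\le9\gamma .$$

All terms are nonnegative. Every $\omega_k$ is at least $\varepsilon^2\Omega>9\gamma$, so $Z=[n+1]$. Using $\rho_{n+1}^2M_{n+1}=\Omega$ and $\gamma=\varepsilon^5\Omega$, we also obtain

$$s_0=q\rho_0\big(1+O(\varepsilon^{5/2})\big),\qquad |s_{n+1}|=\rho_{n+1}M_{n+1}\big(1+O(\varepsilon^{5/2})\big).$$

As $g$ vanishes in the first and last tents, both $|g(t_0)|$ and $|g(t_n)|$ equal $h(1+O(\varepsilon^{5/2}))$.

For $k\in[n]$ we have $z_k=t_{k-1}+\ell_k(1+\vartheta_k)$, where $\vartheta_k=\tau_k\varepsilon^2\nu_k+O(\varepsilon^3)$ for a sign $\tau_k$. Hence

$$\frac{|g(t_k)|}{|g(t_{k-1})|}=\frac{1-\vartheta_k}{1+\vartheta_k}=\exp\big(-2\vartheta_k+O(|\vartheta_k|^3)\big).$$

Multiplying over $k$ and taking logarithms gives $\big|\sum_k\tau_k\nu_k\big|=O(\varepsilon^{1/2}+n\varepsilon+\varepsilon^4S^3)<1$. This integer is therefore zero. ∎

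### B.2 Solvable instances

*Proof of Proposition 4.1.* Use the $n+2$ first-layer neurons $\sqrt q\,\sigma(-x)$ and $\sqrt{M_k-M_{k-1}}\,\sigma(x-t_{k-1})$, so that $\|\mathbf W^{(1)}\|_F=1$. For an affine combination $g$ of these neurons, let $\operatorname{En}(g)$ be the squared norm of its weight vector. By (4.2), $\operatorname{En}(\pm G)=1$.

*Zigzag neurons.* For $\tau\in\{\pm1\}^n$ define

$$h_0=h,\qquad h_k=h_{k-1}\frac{1-\tau_k\varepsilon^2\nu_k}{1+\tau_k\varepsilon^2\nu_k}.$$

Let $g_\tau$ be the piecewise linear function with breakpoints $T$, values $g_\tau(t_k)=(-1)^kh_k$, and zeros at the centers of the first and last tents. It crosses zero at a tent center in every segment. Its slopes satisfy $s_0=q\rho_0$ and $|s_k|=r_k\rho_kM_k$, where

$$r_k=\frac{h_{k-1}+h_k}{2h}\quad(k\le n),\qquad r_{n+1}=\frac{h_n}h .$$

Always $r_k=1+O(\varepsilon^2S)$. If $\tau$ solves the instance, then $r_{n+1}=1+O(\varepsilon^6S^3)$. We have

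$$\operatorname{En}(g_\tau)=q\rho_0^2+\frac{s_1^2}{M_1}+\sum_{k=2}^{n+1}\frac{(s_k-s_{k-1})^2}{M_k-M_{k-1}}=q\rho_0^2+\sum_k\omega_kr_k^2+O(\Omega/R).$$

In particular $\|g_\tau\|\le\operatorname{En}(g_\tau)^{1/2}\le2$. By (B.2), $\Lambda(\sigma(g_\tau))=q\rho_0^2+\sum_k\omega_kr_k$. Together with (4.1), this gives

$$2\Lambda(\sigma(g_\tau))-\operatorname{En}(g_\tau)-1\ \ge\ \gamma-\Omega(r_{n+1}-1)^2-O(\varepsilon^6S^3\Omega). \tag{B.5}$$

*A target that does not depend on the solution.* On $I_k$ with $k\le n$, the vector $\sigma(g_\tau)$ is $h_{k-1}$ times a vector that depends only on $k$ and $\tau_k$. On $I_0$ it is fixed, and on $I_{n+1}$ it is $h_n$ times a fixed vector. Consider a distribution of $\tau$ satisfying

$$\mathbb E[\tau_kh_{k-1}]=0\qquad\text{for all }k\in[n]. \tag{B.6}$$

Then $\mathbb Eh_k$ is $\mathbb Eh_{k-1}$ times the average of the two possible ratios $h_k/h_{k-1}$. It follows that $\mathbb E\,\sigma(g_\tau)$ is the same for all distributions satisfying (B.6), one of which is the uniform distribution. Call this vector $\bar g$. The recursion computes it in polynomial time, and $\|\bar g\|\le2$.

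Let $\tau^*$ be a solution. Put $Y(\tau)=(\tau_kh_{k-1}/h)_{k\in[n]}$, so that $\|Y(\tau)-\tau\|_\infty=O(\varepsilon^2S)\le\frac12$. For every $w$ we have $\max_\tau\langle w,Y(\tau)\rangle\ge\frac12\|w\|_1$. So the convex hull of the $Y(\tau)$ contains $[-\frac12,\frac12]^n$.

The average of $Y(\tau^*)$ and $Y(-\tau^*)$ has sup norm $O(\varepsilon^2S)$. We can therefore cancel it by mixing in another distribution with total probability $O(\varepsilon^2S)$. By Carathéodory's theorem, $n+1$ further sign vectors suffice. The resulting distribution satisfies (B.6), has at most $n+3$ atoms, and has $\mathbb E(r_{n+1}-1)^2=O(\varepsilon^6S^3)$. Since $\varepsilon^6S^3\Omega=\gamma/K$, the left side of (B.5) has mean at least $\gamma/2$.

*The network.* Write

$$f+\eta\bar g=\tfrac12\sigma(G)+\tfrac12\sigma(-G)+\eta\,\mathbb E\,\sigma(g_\tau).$$

Realize each term $w\,\sigma(g)$ by a second-layer neuron with preactivation $\sqrt w\,g$ and outgoing weight $\sqrt w$. Then $\|\mathbf W^{(2)}\|_F^2=1+\eta\,\mathbb E\operatorname{En}(g_\tau)$ and $\|\mathbf W^{(3)}\|_F^2=1+\eta$. The cost is at most the average of these two numbers, which is at most $1+\eta\Lambda(\bar g)-\eta\gamma/4$. ∎

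### B.3 Networks of arbitrary depth

Let $\Xi$ be an integer of polynomial bit length that exceeds $N$, $d-a$, $1/\gamma$, and the reciprocal of every gap between data points. Then $\|v\|\le2\Xi\|v\|_1$ for all $v$.

The next three lemmas involve a parameter $\delta>0$. A quantity is *negligible* if its magnitude is at most $\Xi^C\delta^{1/C}$ for an absolute constant $C$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to a negligible error, coordinatewise for vectors. For example, $Dv\approx Dw$ implies $v\approx w+\xi\mathbf 1$ for some $\xi$.

Each proof chains a bounded number of such estimates, so $C$ remains absolute. We assume $\delta\le\Xi^{-C_0}$ for a sufficiently large absolute integer $C_0$. Negligible errors are then smaller than all fixed margins that occur, such as $\gamma$, $\varepsilon$ and the nonzero entries of $|Df|$. For a set $J$ of data points, $\mu(J)$ denotes $\sum_{x\in J}\mu(x)$.

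In all three lemmas, $\phi$ is a layer with reach $\mathcal E$, and $\mu=\mathbb E|D\phi|$. The layer $\sigma(g)$ follows $\phi$ and has reach $\mathcal E'$.

**Lemma B.3 (a layer inherits $f$ or folds $G$).** *Suppose $\mathcal E'$ contains $v$ with $\|v-f\|\le\delta$. Then at least one of the following holds:*

1. *$\mathcal E$ contains a vector $H\approx f$.*
2. *$g\approx-G$ with probability at least $1/3$.*

*Proof.* By Lemma A.4 there is a random sign $e$ such that $F=e\,\sigma(g)$ satisfies $\mathbb E\,DF\approx Df$. Let $\chi$ be $1$ on $P$, $-1$ on $Q$ and $0$ elsewhere. Then $\langle\chi,DF\rangle\le\|DF\|_1\le2=\langle\chi,Df\rangle$.

By Markov's inequality, we can discard an event of negligible probability so that every remaining outcome has $\langle\chi,DF\rangle\approx2$. Call the remaining outcomes *neurons*. Each has $\|F\|\approx\|g\|\approx1$. By Lemmas A.1 and A.4, each satisfies

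$$DF\gtrsim0\text{ on }P,\qquad DF\lesssim0\text{ on }Q,\qquad DF\approx0\text{ elsewhere}, \tag{B.7}$$

$$(Dg)_-\approx(D\sigma(g))_-,\qquad |Dg|\approx\mu. \tag{B.8}$$

In particular $\|\mu\|_1\approx2$.

**Case 1: some neuron has $e=-1$.** For this neuron $(Dg)_-\approx(DF)_+$, so $\mu(P)\gtrsim1$. We claim that $\mu(P)\approx1$.

If another neuron has $e=1$, then $\mu(Q)\gtrsim1$, and the claim follows.

Otherwise every neuron has $e=-1$. Averaging gives $\mu(b)\gtrsim q$. It also gives $\mu(a)\gtrsim q/2$, because $|D\sigma(g)(a)|\le|Dg(a)|$. Some neuron has $DF(c)\gtrsim\varepsilon$, and hence $Dg(c)\approx-\mu(c)$. The negative part of its $Dg$ has total $\approx1$, so $\mu(P)\approx1$ or $\mu(c)\approx1$. The latter would give $\|\mu\|_1\gtrsim1+3q/2$, which is impossible. This proves the claim.

By (B.7) and (B.8), every neuron now has $e\,Dg\approx\mu$ on $P$ and $e\,Dg\approx-\mu$ off $P$. Fix one neuron and let $H=eg\in\mathcal E$. Every neuron has $F\approx e\,\sigma(eH+\xi)$ for some $\xi$ depending on the neuron. Averaging, we get $f\approx\Phi(H)$ for a nondecreasing 1-Lipschitz function $\Phi$.

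The chord slopes of $f$ on $[a,b]$, $[b,t_0]$, $[t_n,c]$ and $[c,d]$ are $-q/2$, $q/2$, $-\varepsilon/2$ and $\varepsilon/2$. Those of $H$ have the same signs and, up to negligible errors, at least the same magnitudes. Because the signs alternate, their magnitudes sum to at most $\|H\|\le1$. So all four chord slopes of $H$ are $\approx$ those of $f$.

Thus $H-f$ has nearly equal values at $a$ and $b$, and also at $c$ and $d$. For $x\notin\{a,b,c\}$ we have $H(b)<H(x)<H(a)$, since $f$ has this order. The function $t-\Phi(t)$ is nondecreasing, so $(H-f)(x)\approx(H-f)(b)$. Hence $H-f$ is constant up to a negligible error, and alternative 1 holds.

**Case 2: every neuron has $e=1$.** Averaging (B.8) gives $\mu\gtrsim|Df|$ on $Q$. Split the domain into the three *arms* $[a,b]$, $[b,c]$ and $[c,d]$. Name them $a$, $T$ and $d$, after their points in $Q$. For a given neuron, an arm is *off* if $g<0$ at one of its points in $Q$, and *on* otherwise.

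By (B.7), $F$ is concave on each arm up to a negligible error. It is also nonnegative. This determines the neuron on each arm.

- *On an arm that is off, $F\approx0$, and $Dg\approx\mu$ at its points in $Q$.* For $T$, use that a nonnegative concave function with an interior zero vanishes. For $a$, use $F(a)=0$ and $DF(a)\lesssim0$, and argue likewise for $d$. The claim about $Dg$ follows from (B.8).

- *On an arm that is on, $F\approx g$, and $Dg\approx-\mu$ at its points in $Q$.* At those points (A.1) gives $Dg\le DF\lesssim0$, so $Dg\approx DF\approx-\mu$ by (B.8). For $a$ and $d$, identity (A.1) then gives $g(b)\gtrsim0$ and $g(c)\gtrsim0$, respectively. For $T$, concavity and $DF(t_0)\lesssim-q/2$ make $F$ positive on the cluster, so $F=g$ there. At the two outermost cluster points, (B.7), (B.8) and (A.1) give $Dg\approx DF$. Hence $g(b),g(c)\gtrsim0$.

Each arm is on for some neuron, since $f$ is not constant on it. In particular $\mu\approx0$ off $P\cup Q$. On $P$, every neuron has $Dg\approx\mu$.

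Let $J$ be a neuron's set of off arms, identified with their points in $Q$, and put $\kappa=1-\mu(P)$. Since $(Dg)_+$ has total $\approx1$,

$$\mu(J)\approx\kappa\ \text{ for every neuron},\qquad \mu(Q)\approx1+\kappa .$$

So none of the sets $J$ that occur properly contains another, and they have no common arm.

If $J=\emptyset$ occurs, it is the only set. Then all neurons have $Dg\approx DF\approx Df$, and alternative 1 holds. Otherwise the family of sets that occur is one of the following four.

*(a) All three pairs.* Then $3\kappa\approx2(1+\kappa)$, which contradicts $\kappa\le1$.

*(b) Only singletons, including $\{d\}$ and another.* The other singleton gives $\kappa\gtrsim q/2$. Averaging $DF(d)$ gives $\kappa\Pr[J\ne\{d\}]\approx\varepsilon/2$. A neuron with $J=\{d\}$ has $DF(c)\approx\kappa+\mu(c)$, and all neurons have $DF(c)\gtrsim0$. Hence $\varepsilon=Df(c)\gtrsim\kappa-\varepsilon/2$, which is false.

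*(c) The singletons $\{a\}$ and $\{T\}$.* Arm $d$ is always on, so every $g$ has slope $\approx\mu(d)-\mu(c)$ just to the left of $c$. A neuron with $J=\{T\}$ has $g\lesssim0$ on $[b,c]$ and $g(c)\approx0$, so this slope is $\gtrsim0$. Then every $F$ has slope $\gtrsim0$ there, whereas $f$ has slope $-\varepsilon/2$. This is impossible.

*(d) A singleton and its complementary pair.* Then $\kappa\approx1$ and $\mu(P)\approx0$. If the singleton were $\{a\}$, the two arms meeting at $c$ would always be both on or both off. That would give $Df(c)\approx0$. The same argument at $b$ excludes $\{d\}$. So the sets are $\{T\}$ and $\{a,d\}$.

In this last family $\mu(T)\approx1$, while $|Df|$ has total $1/2$ on $T$. So each set has probability $\approx1/2$, and $\mu\approx|DG|$. A neuron with $J=\{T\}$ has $Dg\approx-DG$ and $g(b)\approx0$, so $g\approx-G$. This is alternative 2. ∎

For the next two lemmas, let $\psi_0$ be $\psi$ with its entry at $z$ set to zero, and define

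$$\Lambda_0(v)=\langle\psi_0,Dv\rangle=\Lambda(v)-\rho_0\,Dv(z).$$

Then $|\Lambda_0(v)|\le\|v\|$, $|\Lambda(v)|\le\rho_0\|v\|$ and $\Lambda_0(f)=1$. Since $\psi_0=1$ on $P$ and $0\le\psi_0\le\frac12$ elsewhere, every $v$ with $\|v\|\le1$ and $\Lambda_0(v)\gtrsim1$ satisfies

$$\|v\|\approx1,\qquad (Dv)_+\approx0\text{ off }P,\qquad (Dv)_-\approx0\text{ on }P. \tag{B.9}$$

**Lemma B.4 (the folding layer).** *Suppose the instance is unsolvable, and $\|g+G\|_\infty\le\delta$ with probability at least $1/3$. Then $\Lambda\le1$ on $\mathcal E'$.*

*Proof.* **Step 1: every vector of $\mathcal E$ is negligibly close to an admissible vector.** By Lemma A.4, $\mu\approx|DG|$, and $\mathbb E[e\,D\phi]\approx DG$ for a random sign $e$. Let $\chi$ be $1$ on $\{a,d\}$, $-1$ on $T$ and $0$ elsewhere. The random variable $\Delta=2-\langle\chi,e\,D\phi\rangle$ lies in $[0,4]$ and has negligible mean. So $\mathbb E\Delta^2\approx0$.

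The positive part of $e\,D\phi$ on $\{a,d\}$ and its negative part on $T$ each have mass at most $1$. Together they have mass at least $2-\Delta$. Hence $e\,D\phi$ is within $2\Delta$ in $\ell_1$ of a difference $\pi-\pi'$ of probability vectors on $\{a,d\}$ and on $T$.

On an enlarged, nonatomic probability space, draw $\alpha$ from $\pi$ and $\alpha'$ from $\pi'$. Whenever $\mathbb Eu^2\le1$, Cauchy–Schwarz gives

$$D\,\mathbb E[u\phi]\approx\mathbb E[ue(\mathbf 1_\alpha-\mathbf 1_{\alpha'})].$$

Taking $u=e$ shows that the laws of $\alpha$ and $\alpha'$ are $\approx(DG)_+$ and $\approx(DG)_-$. We make them exact by changing $\alpha,\alpha'$ on an event of negligible probability. By Cauchy–Schwarz again, the displayed relation is preserved.

**Step 2: if $g\in\mathcal E$ and $|\Lambda(\sigma(g))|>1$, then $\Lambda(\sigma(g))>1$, $g>0$ on the cluster, and $g(a),g(d)<0$.** By Lemma A.4, $Dg\approx0$ off $Q$. Since $\psi=0$ on $Q$, Lemma A.1 gives $\Lambda(\sigma(g))\gtrsim0$. So $\Lambda(\sigma(g))>1\ge\Lambda_0(\sigma(g))$, which means $D\sigma(g)(z)>0$. Thus $g$ is positive somewhere in the first tent.

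Suppose $g$ also had a zero in that tent. By Step 1, there would be an admissible $g'\approx g$ with the same zero, since admissibility is unaffected by adding a constant. This contradicts Lemma B.2.

So $g>0$ on the first tent, and $D\sigma(g)(z)=Dg(z)\approx0$. Hence $\Lambda_0(\sigma(g))\approx1$. By (B.9) and Lemma A.4,

$$|Dg|\approx|DG|,\qquad D\sigma(g)(b)+D\sigma(g)(c)\approx1 .$$

Up to negligible errors, $g$ is affine with slope $\pm q$ on $[a,t_0]$, and affine with slope $\pm\varepsilon$ on $[t_n,d]$. Since $q+\varepsilon=1$, formula (B.1) forces $g(b)\approx g(c)\approx0$. As $g$ is positive on the first tent, its left slope is $\approx q$. The stated signs follow.

**Step 3: averaging over the layer.** Let $w_+$ be the probability that $|\Lambda(\sigma(g))|>1$. Let $w_-\ge1/3$ be the probability that $\|g+G\|_\infty\le\delta$. These events are disjoint by Step 2, so $w_+\le2w_-$. Define

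$$\psi^-=\mathbf 1_a+\mathbf 1_d,\qquad \psi^+=\psi+\psi^-,\qquad \Lambda^\pm(v)=\langle D\psi^\pm,v\rangle .$$

The vector $D\psi^+$ equals $D\psi$ on the cluster and vanishes at $a$ and $d$. The vector $-D\psi^-$ equals $D\psi$ at $a$ and $d$ and vanishes on the cluster. On $P$, both vectors lie between $D\psi$ and $0$, and $D\psi<0$ there. The signs of $g$ on the two events therefore give

$$1<\Lambda(\sigma(g))\le\Lambda^+(g)\ \text{ on the first},\qquad 0<\Lambda(\sigma(g))\le-\Lambda^-(g)\ \text{ on the second}.$$

Positivity on the second event holds because $\Lambda(\sigma(-G))=1$. By (A.2),

$$\mathbb E\,\Lambda(\sigma(g))^2\le\mathbb E\big[w_+\Lambda^+(\phi)^2+w_-\Lambda^-(\phi)^2\big]+1-w_+-w_- .$$

We claim that the bracket is at most $w_++w_-$ whenever $\|\phi\|\le1$. By convexity it suffices to consider $D\phi=\mathbf 1_x-\mathbf 1_{x'}$. The pair $(\psi^+,\psi^-)$ takes the value $(1,1)$ and values $(s,0)$ with $0\le s\le\rho_0$. So the bracket is at most $\max\{w_++w_-,\ w_+\rho_0^2\}$. This equals $w_++w_-$, because $\rho_0^2\le3/2$ and $w_+\le2w_-$.

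Hence $\mathbb E\,\Lambda(\sigma(g))^2\le1$, and (A.2) completes the proof. ∎

The last lemma removes a layer that inherits $f$. It uses the ordering familiar from Ekeland's variational principle [3], which prevents errors from accumulating with depth.

**Lemma B.5 (removing a layer).** *Suppose $\mathcal E$ contains $H$ with $\|H-f\|\le\delta$. Then for every $v\in\mathcal E'$ there is $v'\in\mathcal E$ with*

$$\Lambda(v')\ge\Lambda(v),\qquad \Lambda_0(v')-\Lambda_0(v)\ge\tfrac\delta2\,\|v'-v\|. \tag{B.10}$$

*Proof.* Write $v=\mathbb E[|u|F]+\xi\mathbf 1$, with $F=e\,\sigma(g)$ and $e=\operatorname{sign}(u)$. It suffices to find, for each $F$, some $F'\in\mathcal E$ such that $(F,F')$ satisfies (B.10). Indeed, $v'=\mathbb E[|u|F']+\xi\mathbf 1$ then lies in $\mathcal E$, since $\mathbb E|u|\le1$, and it satisfies (B.10).

If $\Lambda(F)$ and $\Lambda_0(F)$ are both at most $1-2\delta$, take $F'=H$. From now on assume that one of them exceeds $1-2\delta$. Then $\|g\|\ge\|F\|\ge1-2\varepsilon$.

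Lemma A.4, applied to $H$ and to $g$, gives $\big\||Dg|-|Df|\big\|_1=O(\sqrt\varepsilon)$ and $Dg(z)\approx0$. The entries of $Dg$ sum to zero, so

$$\big(Dg(a),Dg(b),Dg(t_0)\big)=\pm\big(-\tfrac12,1,-\tfrac12\big)+O(\sqrt\varepsilon).$$

Suppose $g$ had a zero in the first tent. Then $g=O(\gamma)$ on the cluster, and $(g(a),g(b))=\pm(\frac12,-\frac12)+O(\sqrt\varepsilon)$. Up to $O(\sqrt\varepsilon)$, the upper sign gives $D\sigma(g)(a)=-\frac14$, and the lower sign gives $D\sigma(g)(b)=-\frac34$. In either case Lemma A.1 yields $\|F\|\le\frac34+O(\sqrt\varepsilon)$, a contradiction.

So $D\sigma(g)(z)$ equals $0$ or $Dg(z)$, and it is negligible. Hence $\Lambda_0(F)\approx\Lambda(F)\approx1$. By (B.9) and Lemmas A.1 and A.4, we have $(Dg)_-\approx(D\sigma(g))_-$ and $|Dg|\approx|Df|$. The sign conditions in (B.9) then force $Dg\approx e\,Df$.

- If $e=1$, then $D\sigma(g)(a)\approx Dg(a)\approx-q/2$. Lemma A.1 gives $g(a)>0$ and $g(b)\gtrsim0$. So $g\gtrsim f$, and $g>0$ off $P$.
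- If $e=-1$, then $D\sigma(g)(b)\approx Dg(b)\approx-q$. Lemma A.1 gives $g(b)>0$ and $g(a)\gtrsim0$. So $g\gtrsim q-f$, and $g>0$ except possibly at $a$.

Take $F'=eg$. If $e=1$, then $F'-F$ is nonpositive and supported on $P$. If $e=-1$, it is nonnegative and supported at $a$. The vectors $D\psi$ and $D\psi_0$ agree at these points, where they are at most $-\frac12$ on $P$ and equal $\frac12$ at $a$. Therefore

$$\Lambda(F'-F)=\Lambda_0(F'-F)\ge\tfrac12\|F'-F\|_1\ge\frac{\|F'-F\|}{4\Xi}\ge\frac\delta2\|F'-F\|.\qquad∎$$

*Proof of Proposition 4.2.* Let $\delta_1=\Xi^{-C_0}$. Choose $\delta_2=\Xi^{-C_1}\le\delta_1$, with $C_1$ an absolute integer, so that the conclusions of Lemma B.3 with parameter $\delta_2$ give the hypothesis of Lemma B.5 or B.4 with parameter $\delta_1$. Set $\delta_*=\delta_1\delta_2/12$. None of these numbers depends on the depth.

Suppose a network has output $v$ with $\|v-f\|\le\delta_*$, and cost $\Pi<\Lambda(v)$. Then $1-\delta_*\le\|v\|\le\Pi\le1+2\delta_*$. So $\hat v=v/\Pi$ satisfies

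$$\|\hat v-f\|\le3\delta_*,\qquad \Lambda(\hat v)>1 .$$

By Lemma A.3, $\hat v\in\mathcal E(\phi_{L-1})$ for a chain of layers starting at $\phi_0=\mathbf X$.

Starting from $v_{L-1}=\hat v$, we construct $v_l\in\mathcal E(\phi_l)$ for $l=L-1,\dots,0$ such that

$$\Lambda(v_l)>1,\qquad \tfrac{\delta_1}2\|v_l-\hat v\|\le\Lambda_0(v_l)-\Lambda_0(\hat v).$$

Suppose $v_l$ has these properties. Since $\Lambda_0(v_l)\le1$, the right side is at most $3\delta_*$. Hence $\|v_l-f\|\le\delta_2/2+3\delta_*\le\delta_2$.

If $l\ge1$, apply Lemma B.3. Its second alternative is excluded by Lemma B.4, because $\Lambda(v_l)>1$. So the first holds, and Lemma B.5 supplies $v_{l-1}$. Both properties are preserved, the second by the triangle inequality.

We end with an affine vector $v_0$ such that $\|v_0-f\|\le\delta_2$. This is impossible, since $Dv_0(b)=0$ and $Df(b)=q$. ∎

## Appendix C. Proofs of results in Section 3

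*Proof of Theorem 3.1.* Use the inputs of Section 4.1, and set

$$\eta=\frac{\delta_*}4,\qquad y^0=f+\eta\bar g,\qquad \Pi_0=\Lambda(y^0)-\frac{\eta\gamma}4,\qquad y=\frac{y^0}{\Pi_0},\qquad \zeta=\frac{\eta\gamma}{64N\Xi}.$$

All of these are computable in polynomial time, and $\frac12\le\Pi_0\le2$. Part 1 follows from Proposition 4.1.

For part 2, suppose a network of cost $\Pi$ has output $v$ with $\|v-y\|_\infty\le\zeta$. Then $\|\Pi_0v-y^0\|\le4N\Xi\zeta=\eta\gamma/16$, and so $\|\Pi_0v-f\|\le\delta_*$. Proposition 4.2 gives

$$\Pi_0\Pi\ge\Lambda(\Pi_0v)\ge\Lambda(y^0)-\frac{\eta\gamma}8=\Pi_0+\frac{\eta\gamma}8 .$$

Hence $\Pi\ge1+\zeta$. ∎

*Proof of Corollary 3.2.* Multiply the inputs and targets of Theorem 3.1 by $\lambda=\zeta/(8N)$. Networks for the two data sets correspond by multiplying all biases by $\lambda$, with no change in cost. Set $\beta=(\lambda\zeta)^2/(4L)$.

Suppose the instance is solvable. The network of Proposition 4.1 has $\|\mathbf W^{(1)}\|_F=1$, $\|\mathbf W^{(2)}\|_F\ge1$, hidden biases of magnitude at most $1$, and $\xi=0$. Normalize its second layer and divide its output by $\Pi_0$. Then every weight matrix has norm at most $1$, and the biases have not grown. The output is nonnegative, so further layers need no bias. On the scaled data the objective is therefore at most

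$$\frac\beta p\,(L+2N\lambda)=\frac\beta p\Big(L+\frac\zeta4\Big),$$

even if biases are penalized.

Suppose the instance is unsolvable. Then every network has either loss at least $(\lambda\zeta)^2/2=2\beta L$ or cost at least $1+\zeta$. In the second case, AM–GM bounds its regularizer below by $\frac{\beta L}p(1+\zeta)^{p/L}$. In both cases the objective is at least $\frac\beta p(L+\frac\zeta2)$.

For prescribed widths, pad the network of the solvable case with zero neurons. ∎

*Proof of Corollary 3.3.* Use the unsolvable instance $n=1$, $\nu_1=1$, which has 18 inputs. Let $V_\beta(y)$ be the value of (2.1) with $p=L$. Since $V_{t\beta}(ty)=t^2V_\beta(y)$ for $t>0$, convexity for one $\beta$ would imply convexity for all.

The vector $f$ and the ramp $r=\sigma(\ell_0-\sigma(-x))$ both have $\mathcal C_L\le1$. Let $\eta=\delta_*/4$ and $y=(1-\eta)f+\eta r$. Convexity would give $V_\beta(y)\le\beta$ for every $\beta$. Letting $\beta\to0$, we would obtain networks whose outputs tend to $y$ and whose costs have limit superior at most $1$.

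However, $Dr=\mathbf 1_z-\mathbf 1_{t_0}$, so $\Lambda(y)=1+\eta(\rho_0-1)>1$. Since $\|y-f\|\le\delta_*/2$, this contradicts Proposition 4.2. ∎

*Proof of Theorem 3.4.* The lower bound on $\mathcal C_L$ is Lemma A.3. For the upper bound it suffices to take $L=3$.

First let $\pi$ and $\pi'$ be probability vectors supported on $\{x\le x_j\}$ and $\{x\ge x_j\}$, respectively. The function $B(x)=-\sum_k\pi'_k\,\sigma(x_k-x)$ is nondecreasing and has slope $1$ to the left of $x_j$. Therefore

$$w=\sum_i\pi_i\,\sigma\big(B-B(x_i)\big)\qquad\text{satisfies}\qquad Dw=\pi-\pi'.$$

This is a three-layer network with weights $-\sqrt{\pi_k'}$, $-\sqrt{\pi'_k\pi_i}$ and $\sqrt{\pi_i}$. Each of its weight matrices has norm $1$.

For general $v$, split $Dv$ at a median $x_j$ of $|Dv|$, dividing the entry at $x_j$ if necessary. This gives $Dv=\mu'+\mu''$, with $\mu'$ supported on $\{x\le x_j\}$, $\mu''$ supported on $\{x\ge x_j\}$, and $\|\mu'\|_1=\|\mu''\|_1=\|v\|$. Since the entries of $Dv$ sum to zero,

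$$\|\mu'_+\|_1=\|\mu''_-\|_1=:\alpha_1,\qquad \|\mu'_-\|_1=\|\mu''_+\|_1=:\alpha_2,\qquad \alpha_1+\alpha_2=\|v\|.$$

So $v=\alpha_1w_1-\alpha_2w_2+\xi\mathbf 1$, where $w_1$ and $w_2$ have the form above. Scale each weight matrix of the $i$th network by $\alpha_i^{1/3}$, adjust its biases, and place the two networks side by side. By concavity, the cost is

$$\big(\alpha_1^{2/3}+\alpha_2^{2/3}\big)^{3/2}\le\sqrt2\,(\alpha_1+\alpha_2).$$

Finally, $D$ maps the capped ramps to the vectors $\mathbf 1_{x_i}-\mathbf 1_{x_j}$. So the least $\|\mathbf z\|_1$ with $\mathbf A\mathbf z+\xi\mathbf 1=v$ is $\|v\|$, and

$$V=\min_v\ \tfrac12\|v-y\|_2^2+\beta\|v\|.$$

Comparison with (2.1) shows that the value of (1.1) is at least $V$. Applying the construction to the fitted vector of a Lasso solution, extending it to depth $L$ and balancing the layers gives objective at most $\sqrt2\,V$. ∎
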